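# A Short Proof Of The Sketch Size Bound For Approximating Rank Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative filtering (CF) systems can compare the rankings of two users through short sketches. Bachrach, Herbrich and Porat bounded the sketch size that suffices to approximate Kendall's Tau, using two tail bounds and a quadratic inequality. We derive their bound, with its constants, from Markov's inequality and one expectation. As in their analysis, users rank equally many items without ties, their lists overlap by at least a known proportion, and the hashes are exactly min-wise independent. We adjust their estimator slightly and keep their sketch, except that a list short enough to fit in the sketch is stored whole. The proof also gives a smaller size bound.

## 1 Introduction

A CF system advises Alice by consulting users whose tastes resemble hers. To decide whether Bob is such a user, it compares how the two of them order the items they both know. Bachrach, Herbrich and Porat [3] proposed making this comparison from small sketches. This paper gives a simpler proof of their main theorem.

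We use their model. Each user $a$ has a set $C_a$ of $n$ items from a finite universe $U$, and a ranking, which is a bijection $r_a:C_a\to[n]$. For Alice and Bob, write $I=C_a\cap C_b$ and $V=C_a\cup C_b$. Their *proportional intersection* (PI) is $|I|/n$. We compare users whose PI is at least a threshold $p^*\in(0,1]$, and put $p=\frac{p^*}{2-p^*}$. The *score* of two items $x,y\in I$ is

$$s(x,y)=\operatorname{sign}\big((r_a(x)-r_a(y))(r_b(x)-r_b(y))\big).$$

It equals $1$ if the users order $x,y$ alike, $-1$ if they order them oppositely, and $0$ if $x=y$.

**Definition 1.** *For $|I|\ge2$, Kendall's Tau [10], denoted $\tau$, is the average of $s(x,y)$ over pairs of distinct items of $I$.*

**Definition 2.** *A sketching framework of size $m$ stores at most $m$ entries per user. An entry consists of a hash value and a rank, computed from that user's list and from shared random hashes. The framework has accuracy $\epsilon$ and confidence $1-\delta$ if, for any two fixed users with PI at least $p^*$ and $|I|\ge 2$, their entries yield an estimate $\hat\tau$ with $\Pr(|\hat\tau-\tau|>\epsilon)\le\delta$.*

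Let $\delta_t,\delta_c\in(0,1)$. The main result of [3] (Theorem 4, with its footnote 6) is that the size

$$m\ \ge\ \frac kp+\frac{\ln(1/\delta_c)}{4p^2}\big(1+3\sqrt k\big),\qquad\text{where } k=\frac{4\ln(2/\delta_t)}{\epsilon^2},\tag{1}$$

suffices for accuracy $\epsilon$ and confidence $1-\delta_t-\delta_c$. We assume $0<\epsilon<1$ throughout, since for $\epsilon\ge1$ the estimate $0$ is always accurate enough.

The argument in [3] first finds how many common samples the two sketches need, and then finds a size that supplies this many with high probability. We do not require any particular number of samples. Our error bound shrinks by a fixed factor with each sample, so its average over the number of samples can be computed exactly.

## 2 Sketches For Approximating Kendall's Tau

We first recall the hashes [6] and the sketch [3].

**Definition 3.** *A family $H$ of functions from $U$ to an ordered set is min-wise independent if a random $h\in H$ satisfies $\Pr[h(x)=\min h(C)]=1/|C|$ whenever $x\in C\subseteq U$.*

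For $x\ne y$, the events $h(x)\le h(y)$ and $h(y)\le h(x)$ each have probability $1/2$, and one of them always occurs. Ties therefore have probability zero, and a hash value identifies its item.

**Definition 4 (Rank Correlation Sketches).** *Draw $h_1,\dots,h_m$ independently from a min-wise independent family. Location $i$ of the sketch of user $a$ holds $(h_i(x),r_a(x))$, where $x$ is the item of $C_a$ that minimizes $h_i$.*

A *collision* is a location where Alice and Bob hold the same hash value, and hence have recorded the same item. Let $N$ be the number of collisions, and let $X_1,\dots,X_N$ be their items, in order of location.

**Lemma 1 (Distribution Of The Collisions).** *$N$ is binomial with parameters $m$ and $\alpha=|I|/|V|\ge p$. Given $N$, the items $X_1,\dots,X_N$ are independent and uniform on $I$.*

*Proof.* Let $z_i$ minimize $h_i$ over $V$. The $z_i$ are independent and uniform on $V$. If $z_i\in I$, both users record it. Otherwise one user records it and the other records a larger hash value. So location $i$ is a collision exactly when $z_i\in I$. Fixing the set of collisions imposes a separate condition on each $z_i$, which leaves the colliding items independent and uniform on $I$. Finally, $|I|\ge p^*n$ and $|V|=2n-|I|\le(2-p^*)n$. ∎

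### 2.1 From Collisions To An Estimate

Pair the collisions in order, and let $s_j=s(X_{2j-1},X_{2j})$ for $1\le j\le\lfloor N/2\rfloor$. The stored ranks determine these scores. Our estimate is

$$\hat\tau=\frac{\lambda}{\kappa}\cdot\frac{\sum_j s_j}{\sum_j|s_j|},\qquad\text{where }\lambda=\frac12\ln\frac{1+\epsilon}{1-\epsilon},\quad\kappa=\frac{\epsilon}{1-\epsilon^2},\tag{2}$$

with $\hat\tau=0$ if there is no nonzero score. This is the average nonzero score, multiplied by a factor between $1-\epsilon^2$ and $1$. The factor is chosen so that the next lemma follows from $1+t\le e^t$.

**Lemma 2 (A Single Pair).** *Let $s\in\{-1,1\}$ be a random variable with mean $\tau$, and let $t=\kappa(\tau+\epsilon)$. Then $\mathrm E[e^{\lambda s-t}]\le1-\epsilon^2/2$.*

*Proof.* For both values of $s$ we have $e^{\lambda s}=(1+\epsilon s)/\sqrt{1-\epsilon^2}$. Also $1+\epsilon\tau=(1-\epsilon^2)(1+t)$. Hence

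$$\mathrm E[e^{\lambda s-t}]=\sqrt{1-\epsilon^2}\,(1+t)e^{-t}\le\sqrt{1-\epsilon^2}\le1-\epsilon^2/2.\qquad∎$$

### 2.2 Error Probability And Sketch Size

**Theorem 1 (Error Probability).** *Let $0<\epsilon<1$ and $\eta=\epsilon^2/4$. Consider two users with $n$ items each, PI at least $p^*$ and $|I|\ge2$. For every $m$, the estimate (2) from the sketches of Definition 4 satisfies*

$$\Pr(|\hat\tau-\tau|>\epsilon)\le\frac{2}{1-\eta}\,e^{-\eta(mp-m/n)}.$$

*Proof.* Let $t=\kappa(\tau+\epsilon)$ and

$$W=\prod_{j\le\lfloor N/2\rfloor}e^{\lambda s_j-t|s_j|}.$$

If $\hat\tau>\tau+\epsilon$, then $\lambda\sum_j s_j\ge t\sum_j|s_j|$, so $W\ge1$. This includes the case with no nonzero score, where $W=1$.

Condition on $N$. By Lemma 1 the factors of $W$ are independent. With probability $1/|I|$ a pair repeats one item, and its factor is $1$. Otherwise it is a uniform pair of distinct items, so its score has mean $\tau$ and Lemma 2 applies. Writing $\gamma=\eta(1-1/|I|)$, each factor thus has mean at most $1-2\gamma\le(1-\gamma)^2$. Since $2\lfloor N/2\rfloor\ge N-1$, we get $\mathrm E[W\mid N]\le(1-\gamma)^{N-1}$.

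As $N$ is binomial, Markov's inequality gives

$$\Pr(\hat\tau>\tau+\epsilon)\le\mathrm E[W]\le\mathrm E\big[(1-\gamma)^{N-1}\big]=\frac{(1-\alpha\gamma)^m}{1-\gamma}\le\frac{e^{-m\alpha\gamma}}{1-\eta}.$$

Here $\alpha\gamma=\eta(\alpha-1/|V|)\ge\eta(p-1/n)$. Reversing Bob's ranking negates both $\tau$ and $\hat\tau$, so the same bound holds for $\Pr(\hat\tau<\tau-\epsilon)$. ∎

**Theorem 2 (Sketch Size).** *Let $\epsilon,\delta_t,\delta_c\in(0,1)$ and $k=4\ln(2/\delta_t)/\epsilon^2$. In the model of Section 1, with min-wise independent hashes, for every integer*

$$m\ \ge\ \frac{k+\ln(1/\delta_c)}{p}\tag{3}$$

*there is a sketching framework of size $m$ with accuracy $\epsilon$ and confidence $1-\delta_t-\delta_c$. In particular, this holds for every $m$ satisfying (1).*

*Proof.* If $n\le m$, each user stores $(h_1(x),r_a(x))$ for all $x\in C_a$, and we compute $\tau$ exactly.

Otherwise we use Definition 4 and the estimate (2). We have $m/n<1$ and $2e^{-\eta k}=\delta_t$, so Theorem 1 bounds the error probability by

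$$\delta_t\,\frac{(e\delta_c)^\eta}{1-\eta}\ \le\ \delta_t\Big(1+\frac{e\eta}{1-\eta}\,\delta_c\Big)\ \le\ \delta_t+\delta_c.$$

The first step is Bernoulli's inequality $z^\eta\le1-\eta+\eta z$. The second uses $\eta/(1-\eta)<1/3<1/e$.

Finally, (1) implies (3), because $k>1$ and $p\le1$ give $(1+3\sqrt k)/(4p)\ge1$. ∎

This proves the theorem of [3]. The parameter $\delta_c$ can also be dropped: if $m\ge(k+3)/p$, the same framework errs with probability at most $\delta_te^{-2\eta}/(1-\eta)$. This is at most $\delta_t$, since $(1-\eta)e^{2\eta}\ge(1-\eta)(1+2\eta)\ge1$. Thus the entire second term of (1) can be replaced by $3/p$.

## 3 Related Work

The sketch and the pairing of collisions are from [3], which builds on the PI sketches of [4]. Lemma 1 is the standard property of min-wise hashing [5, 6], and is used in [3] as well.

The only earlier proof of (1) that we know is the one in [3]. It quotes Hoeffding's inequality [9] to choose a number of pairs, and a binomial tail bound to guarantee enough collisions. It then solves a quadratic inequality in $m$, relaxes the root, and adds the two failure probabilities. Here the computation of $\mathrm E[W]$ replaces both stages. We quote no concentration theorem, and we neither need nor claim the intermediate guarantee of $k$ collisions.

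Our proof also covers a case that [3] passes over. There, two collisions are treated as a pair of distinct items, although they repeat one item with probability $1/|I|$. When $|I|=2$, for example, half of the pairs are expected to be neither concordant nor discordant. Repeats are the only source of the term $m/n$ in Theorem 1, and the only reason we store short lists whole.

The probabilistic ideas we combine are known. Applying Markov's inequality to an exponential is the method behind [8, 9], and averaging over a count through its generating function is a standard device. Catoni [7] modifies an estimator so that its exponential moment is bounded by a polynomial in the data. Lemma 2 follows that idea for two-valued data. Products of linear factors such as $1+\epsilon s$ are also the basis of mean estimation by betting [12].

Among later works, [2] extends the sketching approach to a family of rank correlations and tests it on data, and [11] estimates correlations between joined tables from a related sketch. Concentration bounds for statistics such as Kendall's Tau, on a sample of fixed size drawn without replacement, appear in [1].

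## 4 Conclusion

The sketch size bound of [3] follows from a single expectation. In the same model, $\lceil(4\epsilon^{-2}\ln(2/\delta)+3)/p\rceil$ entries per user suffice for accuracy $\epsilon$ and confidence $1-\delta$. Like the calculations in [3], ours assume exact min-wise independence, lists of equal length and rankings without ties. We have not analyzed the additional error from approximately min-wise hashes with a small range, and we do not claim that the size is optimal.
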